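\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\inc}{inc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Every Effectively Open Set Is a Convergence Domain of the
Maximum-Based Iteration for Generalized Absolute Value Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence theorems for the generalized absolute value equation
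$Ax-B|x|=b$ give conditions on $A$ and $B$ under which an iteration
converges for every right-hand side and every initial vector. We determine
what an exact condition of this kind can look like for the maximum-based
iteration without an auxiliary matrix, or equivalently for the relaxed
maximum-based normal $S$-iteration (RMNSI) with $\theta\in\{0,1\}$. Let the
iteration matrix depend affinely, with rational coefficients, on a parameter
in a cube. Its convergence domain is the set of parameters for which the
iteration converges $R$-linearly, uniformly in the right-hand side and the
initial vector. We prove that the convergence domains, over all matrix sizes,
are exactly the effectively open sets, that is, the computably enumerable
unions of rational open boxes. Each such set is realized by uniquely solvable
equations that pass the local spectral test at every sign pattern, and that
have non-convergent iterates at every parameter outside the set. Thus a family
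can converge for every computable parameter and fail for $99\%$ of all
parameters. In large dimension, convergence for all right-hand sides is
neither semialgebraic nor decidable. For every rational $\theta>0$, every
effectively open set is also realized as a set of local convergence of RMNSI
at a solution with zero components.
\end{abstract}

\noindent\textbf{Keywords:} Generalized absolute value equations;
Maximum-based iteration; Normal $S$-iteration; Convergence domain;
Effectively open set

\section{Introduction}\label{sec1}

Given $A,B\in\R^{n\times n}$ and $b\in\R^n$, the generalized absolute value
equation (GAVE) \cite{Rohn} asks for $x\in\R^n$ with
\begin{equation}\label{eq:GAVE}
Ax-B|x|=b .
\end{equation}
Write $x_+=\max\{0,x\}$. If $A+B$ is non-singular, the solutions of
\eqref{eq:GAVE} are the fixed points of
\begin{equation}\label{eq:T}
T(x)=Wx_++c,\qquad W=2(A+B)^{-1}B,\qquad c=(A+B)^{-1}b .
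\end{equation}
Every pair $(W,c)$ occurs, for instance with $A=I-W/2$, $B=W/2$ and $b=c$.
The iteration $x^{(k+1)}=T(x^{(k)})$ is the maximum-based iteration of Wu et
al.~\cite{WHL} with zero auxiliary matrix. Sengar, Kumar and Deepmala
\cite{SKD} extended it to the relaxed maximum-based normal $S$-iteration
(RMNSI)
\begin{equation}\label{eq:RMNSI}
x^{(k+1)}=T\bigl((1-\theta)x^{(k)}+\theta T(x^{(k)})\bigr),\qquad\theta\ge0 .
\end{equation}

Two convergence tests are proved in \cite{SKD}. With $\eta=\rho(|W|)$, the
global test $\eta(|1-\theta|+\theta\eta)<1$ gives $R$-linear convergence for
every $b$ and every $x^{(0)}$. When $\eta<1$, its left-hand side is smallest at
$\theta=1$. The local test applies at a solution without zero components. If
the diagonal $0$--$1$ matrix $D$ marks the positive components, it reads
\begin{equation}\label{eq:local}
|\lambda(1-\theta+\theta\lambda)|<1
\quad\text{for every eigenvalue $\lambda$ of $WD$.}
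\end{equation}
The global test fails in most of the cases for which it is tabulated in
\cite{SKD}, although the method converges in them, and solutions with zero
components are left open. This raises the question of describing exactly the
matrices for which the method converges for all right-hand sides.

The same question is classical for splitting methods for the linear
complementarity problem (LCP) \cite{CPS}. Pang \cite{Pang} obtained necessary
and sufficient conditions for symmetric problems. Without symmetry, the usual
results are sufficient conditions stated through comparison matrices, norms or
matrix inequalities; see \cite{Ahn,Bai,KSD}, and \cite{Noori} for related
recursions in neural networks. For the continuous-time analogue of
\eqref{eq:T}, Nozari and Cort\'es \cite{NC} conjectured that stability of all
principal submatrices is the exact condition. A counterexample was given
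recently in \cite{Counter}.

It is known that the stability of a single piecewise affine system can be
undecidable. Blondel et al.~\cite{BBKT} proved this for saturated linear
systems, using a theorem of Hooper \cite{Hooper}, and Korda \cite{Korda}
transferred it to systems controlled by ReLU networks. Those constructions fix
the threshold of every nonlinearity, and they do not answer the question above.
When $b$ is arbitrary, every threshold can be moved, and any component can be
switched off or made linear. This destroys an encoded computation, and the
iteration is nevertheless required to converge.

We overcome this difficulty with an oscillator that can sustain itself only if
all relevant thresholds have exactly their intended values. The contributions
are as follows.
\begin{enumerate}
\item For $\theta\in\{0,1\}$ and rational affine families $W(\omega)$,
$\omega\in[0,1]^d$, the sets of parameters with uniform convergence for all
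right-hand sides are exactly the effectively open sets
(Theorem~\ref{thm:main}). The realizing GAVEs are uniquely solvable, satisfy
\eqref{eq:local} for all $2^n$ sign patterns, and have $\eta<1+\varepsilon_0$
for any prescribed $\varepsilon_0>0$.

\item For $\theta\in\{0,1\}$ and large $n$, convergence for all right-hand
sides is therefore not a semialgebraic or decidable property of $(A,B)$
(Corollary~\ref{cor:no}). Every effectively open set is also realized by the
projected Jacobi and Gauss--Seidel methods on $P$-matrix LCPs
(Corollary~\ref{cor:lcp}).

\item For every rational $\theta>0$, every effectively open set is the set of
local convergence of RMNSI for an affine family of uniquely solvable GAVEs
whose solution has zero components. Again \eqref{eq:local} holds for all sign
patterns (Theorem~\ref{thm:local}).
\end{enumerate}

Several ingredients are borrowed. The affine encoding of stacks is standard
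\cite{KCG,SS}. The recursion in Lemma~\ref{lem:program} follows the idea of
Hooper \cite{Hooper}, see also \cite{KO}, and it reads a real parameter through
balanced sequences as in Kari \cite{Kari}. Characterizations of dynamical
classes by effectiveness are familiar in symbolic dynamics \cite{Hochman}. The
main new step is Theorem~\ref{thm:rigid}, which controls all right-hand sides
at once.

Section~\ref{sec2} contains definitions and auxiliary results.
Section~\ref{sec3} constructs the matrices, and Section~\ref{sec4} analyses
their convergence. Examples are given in Section~\ref{sec5} and conclusions in
Section~\ref{sec6}.

\section{Preliminaries}\label{sec2}

Inequalities, absolute values and positive parts are taken component-wise. The
symbol $\|\cdot\|$ denotes the Euclidean norm and $\one$ the vector of ones. A
scalar added to a vector is added to every component. A \emph{sign pattern} is
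a diagonal $0$--$1$ matrix. Along the maximum-based iteration, the vectors
$z(t)=x^{(t)}_+$ satisfy
\begin{equation}\label{eq:z}
z(t+1)=(Wz(t)+c)_+ ,
\end{equation}
and $x^{(t+1)}=Wz(t)+c$. For a vector $\beta$, put
$\phi_\beta(v)=(v+\beta)_+-\beta_+$. Each component of $\phi_\beta(v)$ lies
between $0$ and the corresponding component of $v$. If $T(\beta)=\beta$, the
error $\zeta=z-\beta_+$ satisfies
\begin{equation}\label{eq:err}
\zeta(t+1)=\phi_\beta(W\zeta(t)).
\end{equation}
Every $\beta$ occurs here, namely for $c=\beta-W\beta_+$.

\begin{definition}\label{def:uc}
The matrix $W$ is \emph{uniformly convergent} if there are $K>0$ and
$r\in(0,1)$ such that, for every $c$, the map $T$ has a fixed point $x^*$ with
$\|T^k(x)-x^*\|\le Kr^k\|x-x^*\|$ for all $x$ and all $k\ge0$.
\end{definition}

This is the conclusion that \cite{SKD} draws from the global test. Requiring
the estimate for \eqref{eq:z}, or for \eqref{eq:RMNSI} with $\theta=1$, gives
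the same notion, because all maps involved have Lipschitz constants independent
of $c$.

\begin{definition}
An \emph{affine family} is a map $W(\omega)=W_0+\sum_{i=1}^d\omega_iW_i$ on
$[0,1]^d$ with rational square matrices $W_i$. Its \emph{convergence domain} is
the set of $\omega$ for which $W(\omega)$ is uniformly convergent. A set
$\cO\subseteq[0,1]^d$ is \emph{effectively open} if it is the intersection of
$[0,1]^d$ with a union of open boxes with rational corners that can be listed
by an algorithm.
\end{definition}

A \emph{history} of $(W,c)$ is a bounded solution of \eqref{eq:z} defined for
all integers $t\le0$. The constant histories are the fixed points.

\begin{lemma}\label{lem:hist}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] $W$ is uniformly convergent.
\item[(ii)] For every $c$, the pair $(W,c)$ has at most one history.
\item[(iii)] There is $k\ge1$ such that, for every $\beta$, every solution
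$\zeta(0),\dots,\zeta(k)$ of \eqref{eq:err} in the closed unit ball has
$\|\zeta(k)\|<1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under (i), a history equals the fixed point, as one sees by starting the
estimate at a time that tends to $-\infty$. This gives (ii).

Suppose that (iii) fails for every $k$. Truncating the entries of $\beta$ to
$[-\|W\|,\|W\|]$ does not change \eqref{eq:err} on the unit ball. A diagonal
argument therefore gives a vector $\beta$ and a bounded solution $\zeta(t)$,
$t\le0$, with $\|\zeta(0)\|\ge1/2$. Then $\beta_+$ and $\beta_++\zeta$ are two
histories, and (ii) fails.

Under (iii), scaling $\zeta$ and $\beta$ together gives
$\|\zeta(t+k)\|\le\frac12\max_{t\le t'<t+k}\|\zeta(t')\|$. Hence all solutions
of \eqref{eq:err} decay geometrically, with constants independent of $\beta$.
In particular, $x\mapsto x-Wx_+$ is injective. By invariance of domain its
range is open. The range is a cone containing $0$, so it is $\R^n$. Thus $T$
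has a fixed point for every $c$, and (i) follows.
\end{proof}

\begin{lemma}\label{lem:iss}
Let $V$ be uniformly convergent. There is a constant $C$ such that every
bounded solution of $z(t+1)=(Vz(t)+c+u(t))_+$ on $t\le0$ satisfies
$\sup\|z(t)-z^*\|\le C\sup\|u(t)\|$, where $z^*=(Vz^*+c)_+$.
\end{lemma}

\begin{proof}
Choose $k$ so that $k$ unforced steps at least halve the error. Comparison with
the unforced solution started at $z(t-k)$ gives
$\|z(t)-z^*\|\le\frac12\sup\|z-z^*\|+\sum_{j<k}\|V\|^j\sup\|u\|$. Take the
supremum over $t$.
\end{proof}

Let $N\ge4$ and index the components of $\R^N$ by $\Z_N$. Let $e_j$ be the unit
vectors, let $U$ be the cyclic shift $Ue_j=e_{j+1}$, and put
\[
\Pi=I-\tfrac1N\one\one^{\mathsf T},\qquad \pi_j=\Pi e_j,\qquad
\nu=\|\pi_j\|=(1-1/N)^{1/2}.
\]
For $s\perp\one$ and $\tau=(\tau_{ij})_{i\ne j}$, define
\[
Q(s,\tau)=\sum_{i\ne j}\sum_{t\in\Z_N}(s_{i+t}+s_{j+t})
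(s_{i+t}-s_{j+t}-\tau_{ij})_+-N(N-2)\|s\|^2 .
\]
This will be the energy balance of the oscillator over one period. It is
important that the following bound is linear in the distance from the maximizers.

\begin{lemma}\label{lem:ring}
There is $\mu_0>0$ such that
$Q(s,\tau)\le-\mu_0\bigl(\min_j\|s-\pi_j\|+\|\tau\|\bigr)$ whenever
$s\perp\one$, $\|s\|=\nu$ and $\|\tau\|_\infty\le2$.
\end{lemma}

\begin{proof}
Fix $i\ne j$ and put $x_t=s_{i+t}+s_{j+t}$, $y_t=s_{i+t}-s_{j+t}$ and
$u=y-\tau_{ij}$. The vectors $x,y,\one$ are mutually orthogonal, so
$\ip{x}{u_+}=\frac12\ip{x}{|u|}$. The sums of $\|x\|^2$ and of $\|y\|^2$ over
all ordered pairs are $2N(N-2)\|s\|^2$ and $2N^2\|s\|^2$. Therefore
\[
Q=-\tfrac14\sum_{i\ne j}G_{ij},\qquad
G_{ij}=\|x\|^2+(1-\tfrac2N)\|y\|^2-2\ip{x}{|u|}.
\]
Put $u_-=(-u)_+$, $m_\pm=\ip{\one}{u_\pm}$ and
$\Delta_\pm=m_\pm^2-\|u_\pm\|^2\ge0$. If $m_+m_-=0$, then $\ip{x}{|u|}=0$ and
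$G_{ij}>0$. Otherwise put $a_\pm=\|\Pi u_\pm\|$ and
$\bar m=m_+m_-/N=-\ip{\Pi u_+}{\Pi u_-}$. Since $y=\Pi u_+-\Pi u_-$, we have
\[
a_\pm^2=\nu^2m_\pm^2-\Delta_\pm,\qquad
\|y\|^2=(a_+-a_-)^2+2(a_+a_-+\bar m).
\]
Let $\tilde x$ be the component of $\Pi|u|$ orthogonal to $y$. The Gram
determinant of $\Pi|u|$ and $y$ is
$\|\tilde x\|^2\|y\|^2=4(a_+^2a_-^2-\bar m^2)$, so
$\|\tilde x\|^2\le2(a_+a_--\bar m)$. We also have
$\ip{x}{|u|}=\ip{x}{\tilde x}$ and $(N-1)\bar m=\nu^2m_+m_-$. Hence
\begin{align}
G_{ij}&\ge\|x-\tilde x\|^2+(1-\tfrac2N)(a_+-a_-)^2
+\tfrac4N(\nu^2m_+m_--a_+a_-)\notag\\
&\ge\|x-\tilde x\|^2+(1-\tfrac2N)(a_+-a_-)^2
+\tfrac2N\Bigl(\frac{m_-}{m_+}\Delta_++\frac{m_+}{m_-}\Delta_-\Bigr),
\label{eq:G}
\end{align}
where the last step uses $2a_+a_-\le(m_-/m_+)a_+^2+(m_+/m_-)a_-^2$.

Thus $Q\le0$. If $G_{ij}=0$, then $u=m_+(e_k-e_l)$ for some $k\ne l$. It
follows that $\tau_{ij}=0$, $x=\tilde x=m_+(\pi_k+\pi_l)$ and
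$(x+y)/2=m_+\pi_k$. So $Q$ can vanish only at the points $(\pi_k,0)$. By
compactness and cyclic symmetry, it remains to prove the bound near
$(\pi_0,0)$.

There the numbers $u_{-i}$, $-u_{-j}$ and $m_\pm$ are close to $1$, so
$\Delta_++\Delta_-\ge\sum_{t\ne-i,-j}|u_t|$. By \eqref{eq:G}, $-Q$ is at least
a positive multiple of the seminorm
\[
\sum_{i\ne j}\ \sum_{t\ne-i,-j}|s_{i+t}-s_{j+t}-\tau_{ij}| .
\]
Suppose that this seminorm vanishes. The pair $(0,1)$ gives
$s_t-s_{t+1}=\tau_{01}$ for $1\le t\le N-2$. The pair $(0,2)$ gives
$s_1-s_3=s_{N-1}-s_1$, that is, $2\tau_{01}=-(N-2)\tau_{01}$. Hence
$s\in\R\pi_0$ and $\tau=0$. The seminorm therefore dominates a positive
multiple of $\dist(s,\R\pi_0)+\|\tau\|$. Finally,
$\dist(s,\R\pi_0)\ge\frac12\|s-\pi_0\|$ near $\pi_0$ on the sphere
$\|s\|=\nu$.
\end{proof}

The next lemma tests an equality with two positive parts whose thresholds are
unknown. Let $L>0$ and $H=13L$. For a two-element set $J\subset\Z_N$, choose
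distinct $j^+,j^-\notin J$ and define $h,g\in\R^N$ by
\begin{equation}\label{eq:hg}
h_j=\begin{cases}0,&j\in J,\\ H,&j=j^+,\\ -H,&\text{otherwise},\end{cases}
\qquad
g=\tfrac12(e_{j^+}+e_{j^-})-\tfrac12\sum_{j\in J}e_j .
\end{equation}

\begin{lemma}\label{lem:mon}
For $\ell\in\R^N$ with $\|\ell\|_\infty\le L$ and for $\tau^\pm\in\R$, put
\[
\hat y=(\ell+h-\tau^+)_++(-\ell+h-\tau^-)_+-2h_+,\qquad S=-\ip{g}{\hat y}.
\]
Then $S\ge\min\{L,\|\hat y\|_\infty/4\}$. If $S=0$, then
$\ell_j=(\tau^+-\tau^-)/2$ for both $j\in J$.
\end{lemma}

\begin{proof}
Put $a=(\tau^++\tau^-)/2$, $a'=(\tau^+-\tau^-)/2$, $R=\max\{|a|,|a'|\}$ and
$m_j=\max\{|h_j-a|,|\ell_j-a'|\}$. Then
\[
\hat y_j=m_j-|h_j|-a,\qquad
S=\tfrac12\sum_{j\in J}m_j-\tfrac12(m_{j^+}+m_{j^-})+H .
\]
If $R\le6L$, then $m_j=|h_j-a|$ and $\hat y_j\in\{0,-2a\}$ for $j\notin J$.
Thus $S=\frac12\sum_{j\in J}m_j$ and $|a|\le m_j\le2S$ for $j\in J$. Both
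assertions follow.

Let $R>6L$, and first take $\ell=0$. Then $m_j=R$ on $J$, one of $m_{j^\pm}$ is
at most $\max\{H,R\}$, and the other is at most $H+R$. Hence
$S\ge\frac12\min\{H,R\}\ge3L$. A general $\ell$ changes $S$ by at most $2L$, so
$S\ge L$.
\end{proof}

\section{A family of GAVEs with a prescribed convergence domain}\label{sec3}

Fix an effectively open set $\cO\subseteq[0,1]^d$. We first describe its
complement by the orbits of a piecewise affine map. We then run this map on a
periodically forced recursion, and finally supply the forcing by an oscillator.

\begin{lemma}\label{lem:program}
There are maps $f:\R^{n_0}\times\R^d\to[0,1]^{n_0}$ and
$\psi:\R^{n_0}\times\R^d\to[0,\infty)$, formed from finitely many rational
affine maps and positive parts, with the following property. A point
$\omega\in[0,1]^d$ lies outside $\cO$ if and only if there is an infinite
sequence in $[0,1]^{n_0}$ with
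\begin{equation}\label{eq:orbit}
q_{k+1}=f(q_k,\omega),\qquad\psi(q_k,\omega)=0,\qquad k=0,1,2,\ldots.
\end{equation}
\end{lemma}

\begin{proof}
We use nondeterministic machines with finitely many stacks and one register in
$[0,1]^d$. A stack is an infinite word over a finite alphabet, and the control
state is kept on top of a stack of its own. Each of finitely many instructions
replaces specified top words by specified words. It may also add
$\pm(\omega-e)$ to the register, for a specified $e\in\{0,1\}^d$. It is
applicable if the top words match and the register stays in $[0,1]^d$. Every
instruction can be undone by another one of the same form.

\emph{A verifier.} The machine $\mathcal V$ starts with a marker $\#$ on each
of its work stacks and never looks below these markers. In round
$j=1,2,\ldots$ it chooses $e^{(j)}\in\{0,1\}^d$ and adds $\omega-e^{(j)}$ to the
register. An applicable choice always exists. Whatever the initial register
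was, $\omega$ lies in the closed box with centre $(e^{(1)}+\dots+e^{(j)})/j$ and
half-width $1/j$. The machine then runs the enumeration of $\cO$ for $j$ steps,
and gets stuck if this closed box lies in one of the listed open boxes. This is
a finite computation, which two stacks can perform. If $\omega\notin\cO$, then
$\mathcal V$ has an infinite run from every initial register. If
$\omega\in\cO$, all its runs have length at most some $K=K(\omega)$.

\emph{A recursive machine.} We add a log stack, a stack of return addresses,
and two stacks $\Sigma_0,\Sigma_1$ over $\{1,\#\}$. Let $|\Sigma|\le\infty$ be
the number of symbols above the first marker of $\Sigma$. For $a\in\{0,1\}$,
write $\Sigma=\Sigma_a$ and $\Sigma'=\Sigma_{1-a}$, and define the procedure
$\mathrm{Run}_a$ as follows.
\begin{enumerate}
\item Push $\#$ on $\Sigma'$. Push the markers and the initial state of
$\mathcal V$ on its stacks.
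\item While $|\Sigma|>0$: call $\mathrm{Run}_{1-a}$; execute an instruction of
$\mathcal V$ and push its name on the log; move a symbol from $\Sigma$ to
$\Sigma'$.
\item While $|\Sigma'|>0$: move a symbol from $\Sigma'$ to $\Sigma$; pop an
instruction from the log and undo it; call $\mathrm{Run}_{1-a}$.
\item Undo line 1 and return.
\end{enumerate}
The index $a$ belongs to the control state and flips at every call and return.
After a return, the caller checks that $|\Sigma|>0$ for its own $\Sigma$. A
failed check or an impossible operation leaves the machine stuck.

The \emph{budget} of a call is the value of $|\Sigma|$ on entry. A call with
budget $j\le\infty$ makes calls with finite budgets less than $j$. By
induction, unless the machine gets stuck, it executes $j$ consecutive
instructions of $\mathcal V$ from the initial state, and for finite $j$ it
returns with all stacks and the register restored. If $\omega\notin\cO$, a call
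with infinite budget can thus be continued forever.

Now let $\omega\in\cO$, and suppose that there is an infinite run from an
arbitrary configuration. Every call made during this run has budget at most
$K$, and so it returns. Consider the activation in progress at the start, and
the callers to which control successively returns from it. None of them loops
forever, since the budgets of its calls increase in line 2 and decrease in
line 3. Hence infinitely many of them are resumed. Let $h_k$ be the value of
$|\Sigma'|$ when the $k$th one is resumed. At that moment $|\Sigma|\ge1$. Lines
2 and 3 preserve $|\Sigma|+|\Sigma'|$ and end with $|\Sigma'|=0$, so
$h_{k+1}\ge h_k+1$. An activation resumed with $h_k>K+1$ later makes a call in
line 3 with budget greater than $K$. This is a contradiction.

\emph{Encoding.} Add one more stack, whose top symbol names the next
instruction and is popped by it. For a stack with symbols $0,\dots,l-1$, where
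$l\ge2$, let pushing $i$ act on $[0,1]$ by $x\mapsto(2i+x)/(2l-1)$. These maps
have disjoint images, so each point of $[0,1]$ determines a maximal finite or
infinite word, and every infinite word occurs. Each instruction $\iota$ becomes
a rational affine map $f_\iota(q,\omega)$ on a closed rational box
$\mathcal B_\iota\subseteq[0,1]^{n_0}$, and these boxes are disjoint. Infinite
orbits in their union give infinite runs, after finite words are extended
arbitrarily, and conversely. With distances in the maximum norm, put
\[
\tilde f=\sum_\iota\bigl(f_\iota+1-K'\dist(q,\mathcal B_\iota)\bigr)_+-1 .
\]
For a large integer $K'$, we have $\tilde f=f_\iota$ on
$\mathcal B_\iota\times[0,1]^d$. The maps $f=\min\{\tilde f_+,1\}$ and
$\psi=\min_\iota\dist(q,\mathcal B_\iota)+\|\tilde f-f\|_\infty$ have the
required property.
\end{proof}

The map $f$ may be expanding. The next lemma iterates it with a matrix that,
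in the absence of forcing, converges for every right-hand side.

\begin{lemma}\label{lem:forced}
There are a uniformly convergent rational matrix $V$, an integer $N\ge4$,
vectors $u_\omega(j)$, $j\in\Z_N$, that are rational affine functions of
$\omega$, and, for each component $i$, a vector $\alpha_i\in\{0,1\}^N$ and a set
$J_i\subseteq\Z_N$ with $|J_i|\ge2$, such that the recursion
\begin{equation}\label{eq:forced}
z(t+1)=(Vz(t)+u_\omega(t)+c)_+
\end{equation}
has the following properties. Times are read modulo $N$ in $u_\omega$,
$\alpha_i$ and $J_i$.
\begin{enumerate}
\item[(a)] If $\omega\notin\cO$ and $c=0$, there is a solution on $t\ge0$,
bounded independently of $\omega$, with $z_i(t)=\alpha_i(t)$ for all $i$ and all
$t\in J_i$.
\item[(b)] If, for some vectors $c$ and $\gamma$, a solution on a half-line
$t\le t_0$ satisfies $z_i(t)=\alpha_i(t)+\gamma_i$ for all $i$ and all
$t\in J_i$, then $\omega\notin\cO$.
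\end{enumerate}
\end{lemma}

\begin{proof}
Using $x=x_+-(-x)_+$, write $q\mapsto(f,\psi)(q,\omega)$ as a composition of
layers $y\mapsto(V_ly+v_l)_+$, $l=1,\dots,m$. Here only $v_1$ depends on
$\omega$, and it does so affinely. Let $L_0=\prod_l\|V_l\|_\infty$. Choose an
integer $M>\max\{1,3\cdot4^6L_0\}$, and put
\[
\delta=1/M,\qquad r=1-\delta,\qquad\Gamma=r^{-4M-4}\le4^6 .
\]
The vector $z$ has blocks $X,Y,Z\in\R^{n_0}$ and $F_1,\dots,F_m$. Let $F$ be the
part of $F_m$ that corresponds to $f$. The corresponding blocks of $Vz$ are
\[
rX+\delta F,\qquad X,\qquad-rZ+\delta\Gamma Y,\qquad
V_1Z,\qquad V_2F_1,\quad\dots,\quad V_mF_{m-1}.
\]

\emph{Uniform convergence.} Consider a history of $(V,c)$. For a block $X$,
write $\osc X=\sup_{t,t'}\|X(t)-X(t')\|_\infty$ and
$\inc X=\sup_t\|X(t)-X(t-1)\|_\infty$. The equations give
\[
\osc Y\le\osc X\le\osc F\le L_0\osc Z .
\]
A component of $X$ obeys $X_i(t+1)=(rX_i(t)+\delta F'(t))_+$, where $F'$ is
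$F_i$ plus a constant. Taking suprema and infima shows that either
$X_i\equiv0$ or $\inf F'\le X_i\le\sup F'$. Hence
$\inc Y\le\inc X\le\delta\osc F$. From $\inc Z\le r\inc Z+\delta\Gamma\inc Y$
we obtain $\inc Z\le\delta\Gamma\osc F$. For any $i,t,t'$ there is
$\vartheta\in[0,1]$ with
\[
Z_i(t)-Z_i(t')=\vartheta\bigl[-r\bigl(Z_i(t-1)-Z_i(t'-1)\bigr)
+\delta\Gamma\bigl(Y_i(t-1)-Y_i(t'-1)\bigr)\bigr].
\]
Therefore
\[
(1+\vartheta r)|Z_i(t)-Z_i(t')|\le2\inc Z+\delta\Gamma\osc Y
\le3\delta\Gamma L_0\osc Z .
\]
Since $3\delta\Gamma L_0<1$, the history is constant. The blocks of the
difference of two fixed points satisfy
$\|Y\|_\infty\le\|X\|_\infty\le\|F\|_\infty\le L_0\|Z\|_\infty$ and
$\|Z\|_\infty\le\delta\Gamma\|Y\|_\infty$, so this difference vanishes.
Lemma~\ref{lem:hist} shows that $V$ is uniformly convergent.

\emph{The forcing.} A period has four stages. A component for which no input is
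specified in a step is \emph{shut}: it receives a large negative input, and the
value $0$ is prescribed for it after that step. To \emph{calibrate} a component
means to give it the inputs $-1,0,1$ in three consecutive steps and to
prescribe the values $0,0,1$ after them. The prescriptions define $J_i$ and
$\alpha_i$, with $\alpha_i=0$ outside $J_i$. We follow one period with $c=0$,
starting from $X=q\in[0,1]^{n_0}$ and all other blocks zero.
\begin{enumerate}
\item[I.] ($4$ steps.) The blocks $Z,F_1,\dots,F_m$ are calibrated in the first
three steps. The block $X$ receives $0,0,0,-\delta$. At the end, $X=r^4q$.

\item[II.] ($2M$ steps.) The block $X$ receives $0$ except in the last step, and
$Y$ receives $0$ in the odd steps. The block $Z$ receives $\Gamma$ in the first
step and $(1+r)\Gamma$ afterwards. After step $2j+1$ we have $Y=r^{4+2j}q$. Each
of these $M$ values contributes $\delta\Gamma r^{2M+2}q$ to the final value of
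$Z-\Gamma$. Throughout, $|Z-\Gamma|\le M\delta\Gamma=\Gamma$, so the equation
for $Z$ is linear. At the end, $Z=\Gamma+\Gamma r^{2M+2}q$.

\item[III.] ($4$ steps.) The blocks $X$ and $Y$ are calibrated in the first
three steps. The block $Z$ receives $(1+r)\Gamma$, reduced by $\delta\Gamma$ in
the fourth step. At the end, $Z=\Gamma+\Gamma'q$ with
$\Gamma'=\Gamma r^{2M+6}$.

\item[IV.] ($2M+m-1$ steps.) The block $X$ receives $0$, and $Z$ receives
$(1+r)\Gamma$ except in the last step. For $0\le j<M$, the block $F_l$ receives
$\Gamma'r^{2j}v_l$ in step $2j+l$, reduced by $\Gamma V_1\one$ if $l=1$. By
positive homogeneity, $F_m=\Gamma'r^{2j}(f,\psi)(q,\omega)$ after step $2j+m$.
At these times the value $0$ is prescribed for the $\psi$-component. At the
end, $X=M\delta\Gamma'r^{2M-2}f(q,\omega)=f(q,\omega)$, and all other blocks
are zero.
\end{enumerate}
Thus $N=4M+m+7$. All these values are bounded independently of $q$ and
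$\omega$, so one fixed negative input suffices for shutting. A sequence
satisfying \eqref{eq:orbit} now gives (a).

Under the hypothesis of (b), consider the calibration of component $i$. Before
each of its three steps, every component $j$ with $V_{ij}\ne0$ has prescribed
value $0$. With $a=(V\gamma+c)_i$, we obtain
\[
(a-1)_+=a_+=\gamma_i,\qquad(a+1)_+=\gamma_i+1 .
\]
Hence $a=\gamma_i=0$ for every $i$, so $\gamma=0$ and $c=0$. In particular, all
shut components vanish. Since $f$ takes all its values in $[0,1]^{n_0}$, each
stage IV ends with $X\in[0,1]^{n_0}$. The calculation above therefore applies
to every complete period. So \eqref{eq:orbit} has arbitrarily long finite
solutions, and by compactness it has an infinite one. Thus $\omega\notin\cO$.
\end{proof}

We can now define the family. Consider bounded solutions of
$z(t+1)=(Vz(t)+\sum_jp_j(t)u_\omega(j)+c)_+$ on $t\le0$ with $0\le p(t)\le4$,
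and let $z^*=(Vz^*+c)_+$. By Lemma~\ref{lem:iss}, there is an integer $L$,
independent of $c$ and $\omega$, such that
\begin{equation}\label{eq:L}
|z_i(t)-z_i^*-\ip{\alpha_i}{p(t)}|\le L .
\end{equation}
We enlarge $L$ so that it also bounds $|z_i(t)-\alpha_i(t)|$ in
Lemma~\ref{lem:forced}(a). A \emph{test} is a pair $\kappa=(i,J)$, where $J$ is
a two-element subset of $J_i$. Let $h_\kappa$ and $g_\kappa$ be the
corresponding vectors in \eqref{eq:hg}.

The unknown has four blocks: $\sigma\in\R^N$, $w=(w_{ij})$ with $i\ne j$ in
$\Z_N$, the vector $z$, and $y=(y_\kappa^\pm)$. For small positive rational
numbers $\lambda$ and $\varepsilon$, define the linear expressions
\begin{gather*}
p_j=w_{j,j+1},\qquad\ell_\kappa=z_i-\ip{\alpha_i}{p},\qquad
v=\Pi(v'+\lambda v''),\\
v'=\sum_{i\ne j}w_{ij}(e_i+e_j)-(N-2)\sigma,\qquad
v''=\sum_\kappa\bigl(y_\kappa^++y_\kappa^--2\ip{U(h_\kappa)_+}{p}\bigr)Ug_\kappa .
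\end{gather*}
Let $W(\omega)$ be the matrix that maps $(\sigma,w,z,y)$ to the vector with
blocks
\begin{equation}\label{eq:W}
U(\Pi\sigma+\varepsilon v),\qquad(U\sigma)_i-(U\sigma)_j,\qquad
Vz+\sum_jp_ju_\omega(j),\qquad\pm\ell_\kappa+\ip{h_\kappa}{p}.
\end{equation}
This is an affine family. In the intended motion, a pulse circulates in
$\sigma$, the block $w$ converts it into the forcing of $z$, and $y$ evaluates
the tests.

\begin{lemma}\label{lem:nonconv}
Let $c=c^\circ=(\one,0,0,0)$. Then $c^\circ$ is a fixed point of $T$. If
$\omega\notin\cO$, every neighbourhood of $c^\circ$ contains an entire sequence
of iterates of $T$ whose even-numbered terms do not converge.
\end{lemma}

\begin{proof}
The first assertion follows from $W(\omega)c^\circ=0$. Take $z(t)$ from
Lemma~\ref{lem:forced}(a) and $\sigma(t)=\one+\pi_t$. Let $w_{ij}(t)=1$ if
$t\equiv i$, and $w_{ij}(t)=0$ otherwise. Then $p(t)=e_t$ and $\Pi v'=0$.
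Define $y(t)$ for $t\ge1$ by its equation. Since $|\ell_\kappa|\le H$ and
$\ell_\kappa(t)=0$ for $t\in J$, we have
$y_\kappa^+(t)+y_\kappa^-(t)=2h_\kappa(t-1)_+$, so $v''=0$. We have thus
obtained a bounded solution of \eqref{eq:z} on $t\ge1$. Its deviation from
$c^\circ$ can be multiplied by any factor in $(0,1]$, and $\pi_t$ has no limit
along the even or the odd times.
\end{proof}

\section{Convergence analysis}\label{sec4}

The first theorem shows that, whatever the right-hand side is, a persistent
motion of \eqref{eq:W} certifies that $\omega\notin\cO$.

\begin{theorem}\label{thm:rigid}
The numbers $\lambda$ and $\varepsilon$ can be chosen so that the following
statements hold for all $\omega\in[0,1]^d$ and all $c$.
\begin{enumerate}
\item[(i)] The pair $(W(\omega),c)$ has at most one fixed point.
\item[(ii)] If it has a non-constant history, then $\omega\notin\cO$, and the
argument of the positive part in the equation for $w_{01}$ takes both signs
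along this history.
\end{enumerate}
\end{theorem}

\begin{proof}
We take $\lambda\le1$ and $\varepsilon<1/N$. The letter $C$ denotes constants
that do not depend on $\varepsilon$, $\omega$, $c$ or the history. They are also
independent of $\lambda$ until it is fixed in Step 2.

Let $(\sigma,w,z,y)$ be the difference of two fixed points. By \eqref{eq:W} and
Lemma~\ref{lem:iss}, $\|v\|\le C\|\sigma\|$. Moreover,
$\sigma=DU(\Pi\sigma+\varepsilon v)$ for a diagonal matrix $D$ with
$0\le D\le I$. Each matrix $I-DU\Pi$ is non-singular. Indeed, $x=DU\Pi x$
forces $\Pi x=x$ and $DUx=Ux$ by comparison of norms, and then $x=Ux$ gives
$x=0$. By compactness the inverses are uniformly bounded, so
$\|\sigma\|\le C\varepsilon\|\sigma\|$. For small $\varepsilon$ we get
$\sigma=0$, and then the other blocks vanish. This proves (i). The proof of
(ii) has four steps.

\emph{Step 1: normalization.} Let $w^\circ$ and $y^\circ$ be the component-wise
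infima of $w$ and $y$ along the history. With $w$ and $y$ frozen at these
values, the equation for $\sigma$ is a contraction, because its matrix is
$(1-\varepsilon(N-2))U\Pi$. Let $\sigma^\circ$ be its fixed point, and let
$z^\circ$ be the fixed point of the frozen equation for $z$. Subtract
$(\sigma^\circ,w^\circ,z^\circ,y^\circ)$ from the history, keep the same
letters, and put $s=\Pi\sigma$.

For a bounded scalar sequence $a(t)$ and a constant $a_0$, we have
\[
(a(t)+a_0)_+-\inf_{t'}(a(t')+a_0)_+=(a(t)-\tau)_+,
\]
where $\tau$ is the point of $[\inf a,\sup a]$ nearest to $-a_0$. Hence there
are constants $\beta$, $\tau_{ij}$ and $\tau_\kappa^\pm$ such that
\begin{equation}\label{eq:norm}
\begin{aligned}
\sigma(t+1)&=\phi_\beta(\xi(t)),\qquad\xi(t)=U\bigl(s(t)+\varepsilon v(t)\bigr),\\
w_{ij}(t+1)&=\bigl((Us(t))_i-(Us(t))_j-\tau_{ij}\bigr)_+,\\
y_\kappa^\pm(t+1)&=\bigl(\pm\ell_\kappa(t)+\ip{h_\kappa}{p(t)}-\tau_\kappa^\pm\bigr)_+ .
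\end{aligned}
\end{equation}
Each threshold lies between the infimum and the supremum of the expression from
which it is subtracted. The sequence $z+z^\circ$ solves the recursion with
matrix $V$, forcing $\sum_jp_j(t)u_\omega(j)$ and some constant term, and
$z^\circ$ is its unforced fixed point.

If $s\equiv0$, then $w$, $z$, $y$, $v$ and $\sigma$ vanish in turn, and the
history is constant. We may therefore rescale all variables and constant terms
so that $\sup\|s(t)\|=\nu$. Then $|\tau_{ij}|\le2$ and $0\le w\le4$. By
\eqref{eq:L}, $|\ell_\kappa|\le L$. Consequently $\tau_\kappa^\pm$, $y$ and $v$
are bounded by $C$. Passing to a pointwise limit of time shifts preserves these
equations and bounds, so we may also assume that $\|s(0)\|=\nu$.

\emph{Step 2: estimates over one period.} Define the non-negative quantities
\[
E(t)=\nu^2-\|s(t)\|^2,\qquad
\Lambda(t)=\|\xi(t)\|^2-\|\sigma(t+1)\|^2,\qquad
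\Delta(t)=\|s(t+1)-Us(t)\| .
\]
For $k\ge1$, let $t_k=-kN$ and $I_k=\{t_k,\dots,t_k+N-1\}$. Let $j_k$ minimize
$\|s(t_k)-\pi_j\|$, and put
\[
P_k=\|s(t_k)-\pi_{j_k}\|+\|(\tau_{ij})\|,\qquad
\Delta_k=\sum_{t=t_k-2}^{t_k+N-1}\Delta(t).
\]
For $t_k-2\le t\le t_k+N$ we have $\|s(t)-U^ts(t_k)\|\le\Delta_k$. Hence, for
$t_k-1\le t<t_k+N$, the vectors $s(t)$, $p(t)$ and $\Pi v'(t)$ are within
$C(P_k+\Delta_k)$ of $\pi_{t+j_k}$, $e_{t+j_k}$ and $0$. The vector $s(t_k)$ is
within $E(t_k)/\nu$ of the sphere in Lemma~\ref{lem:ring}, and $Q$ is Lipschitz
on bounded sets. Therefore
\begin{equation}\label{eq:v1}
\sum_{t\in I_k}\ip{s(t)}{v'(t)}\le Q\bigl(s(t_k),(\tau_{ij})\bigr)+C\Delta_k
\le-\mu_0P_k+C\bigl(E(t_k)+\Delta_k\bigr).
\end{equation}

For each test $\kappa$, apply Lemma~\ref{lem:mon} to the vector whose component
$t-1+j_k$ is $\ell_\kappa(t-1)$, $t\in I_k$. Let $S_k\ge0$ be the sum of the
resulting numbers $S$. The vectors $\hat y$ are bounded by $C$, so the lemma
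gives $\|\hat y\|_\infty\le CS_k$. The coefficient of $Ug_\kappa$ in $v''(t)$ is
within $C(P_k+\Delta_k)$ of the component $t-1+j_k$ of $\hat y$. Since
$g_\kappa\perp\one$, the number $\ip{s(t)}{Ug_\kappa}$ is within
$C(P_k+\Delta_k)$ of the same component of $g_\kappa$. Thus
\begin{equation}\label{eq:v2}
\sum_{t\in I_k}\ip{s(t)}{v''(t)}\le-S_k+C(P_k+\Delta_k).
\end{equation}
Fix $\lambda$ so that $\lambda C\le\mu_0/2$ for the constant in \eqref{eq:v2}.
With $R_k=P_k+S_k$ and $\mu_1=\min\{\mu_0/2,\lambda\}$, we obtain
\begin{equation}\label{eq:window}
\sum_{t\in I_k}\ip{s(t)}{v(t)}\le-\mu_1R_k+C\bigl(E(t_k)+\Delta_k\bigr),
\qquad\max_{t\in I_k}\|v(t)\|\le C(R_k+\Delta_k).
\end{equation}

\emph{Step 3: the energy balance.} By \eqref{eq:norm},
\[
\|s(t+1)\|^2\le\|s(t)\|^2+2\varepsilon\ip{s(t)}{v(t)}
+\varepsilon^2\|v(t)\|^2-\Lambda(t).
\]
Since $E(0)=0$, summation gives, for every $t<0$,
\begin{equation}\label{eq:energy}
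E(t)+\sum_{t'=t}^{-1}\Lambda(t')\le
\sum_{t'=t}^{-1}\bigl(2\varepsilon\ip{s(t')}{v(t')}+\varepsilon^2\|v(t')\|^2\bigr).
\end{equation}
For a bounded sequence $a$, write $[a]=\sum_{t<0}2^t\|a(t)\|$. Regard $R_k$ as a
sequence $R$ that is constant on each $I_k$. Interchanging the order of
summation in \eqref{eq:energy} yields
\begin{equation}\label{eq:EL}
[E]+[\Lambda]\le C\varepsilon[v].
\end{equation}
The right-hand side of \eqref{eq:energy} is non-negative at $t=t_k$. The first
bound in \eqref{eq:window}, summed over $I_1,\dots,I_k$, therefore gives
\[
R_k\le C\sum_{t=t_k-2}^{-1}\bigl(E(t)+\Delta(t)+\varepsilon\|v(t)\|\bigr).
\]
With \eqref{eq:EL}, this implies $[R]\le C([\Delta]+\varepsilon[v])$. The second
bound in \eqref{eq:window} implies $[v]\le C([R]+[\Delta])$. For small
$\varepsilon$, it follows that
\begin{equation}\label{eq:Rv}
[R]+[v]\le C[\Delta].
\end{equation}

\emph{Step 4: the effect of truncation in $\sigma$.} Let $t\in I_k$, and
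abbreviate $\xi=\xi(t)$, $o=\xi(t)-\sigma(t+1)$ and $\pi=\pi_{t+1+j_k}$. As
$\Pi\xi=\xi$, we have $\Delta(t)\le\varepsilon\|v(t)\|+\|o\|$. Each
$\sigma_i(t+1)$ lies between $0$ and $\xi_i$, so
$\|o\|^2\le\sum_i|\xi_i||o_i|\le\Lambda(t)$. All components of $\pi$ have
modulus at least $1/N$. Hence
\[
\frac{\|o\|}{N}\le\ip{|\pi|}{|o|}
\le\Lambda(t)+\|\xi-\pi\|\Lambda(t)^{1/2}
\le2\varepsilon^{-1/2}\Lambda(t)+\varepsilon^{1/2}\|\xi-\pi\|^2 .
\]
The number $\|\xi-\pi\|$ is bounded both by $C$ and by
$P_k+\Delta_k+\varepsilon\|v(t)\|$. Using \eqref{eq:EL} and \eqref{eq:Rv}, we
find
\[
[\Delta]\le C\varepsilon^{1/2}\bigl([R]+[v]+[\Delta]\bigr)
\le C\varepsilon^{1/2}[\Delta].
\]
For small $\varepsilon$, this forces $\Delta\equiv0$, and then $R\equiv0$.

Thus $s(t)=\pi_{t+j}$ for one fixed $j$, all $\tau_{ij}$ vanish, and
$p(t)=e_{t+j}$. Since all $S_k$ vanish, Lemma~\ref{lem:mon} gives
$\ell_\kappa(t)=(\tau_\kappa^+-\tau_\kappa^-)/2$ whenever $t\le-2$ and
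$t+j\in J$. Any two elements of $J_i$ form a test. Hence $z+z^\circ$, after a
shift of time, satisfies the hypothesis of Lemma~\ref{lem:forced}(b), and
$\omega\notin\cO$.

Finally, the linear input of $w_{01}$ now takes the values $1,0,-1$, with
outputs $1,0,0$. If the argument of its positive part had one sign along the
original history, the output would be an affine function of the input. That
property survives translation, scaling and limits, which is a contradiction.
\end{proof}

We can now characterize the convergence domains.

\begin{theorem}\label{thm:main}
A set $\cO\subseteq[0,1]^d$ is the convergence domain of an affine family if
and only if it is effectively open. Moreover, for every effectively open $\cO$
and every $\varepsilon_0>0$, the family can be chosen so that the GAVEs with
$A=I-W(\omega)/2$ and $B=W(\omega)/2$ have the following properties.
\begin{enumerate}
\item[(i)] For every $\omega$ and every $b$, there is exactly one solution.
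\item[(ii)] For every $\omega$, we have $\rho(|W(\omega)|)<1+\varepsilon_0$, and
$\rho(W(\omega)D)<1$ for every sign pattern $D$.
\item[(iii)] For one rational right-hand side, the solution is a $0$--$1$
vector $x^\circ$ independent of $\omega$. If $\omega\notin\cO$ and
$\theta\in\{0,1\}$, every neighbourhood of $x^\circ$ contains an entire
non-convergent sequence generated by \eqref{eq:RMNSI} for this right-hand side.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider any affine family, and let $\cO_k$ be the set of $\omega$ that satisfy
Lemma~\ref{lem:hist}(iii) with a given $k$. Since $\beta$ can be restricted to
a fixed cube, the complement of $\cO_k$ is the projection of a compact set. So
$\cO_k$ is open in $[0,1]^d$. By Tarski's decision procedure \cite{BPR}, one can
decide whether the part of a given rational open box that lies in $[0,1]^d$ is
contained in $\cO_k$. Listing all such boxes for all $k$ shows that the
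convergence domain $\bigcup_k\cO_k$ is effectively open.

Conversely, let $\cO$ be effectively open and let $W=W(\omega)$ be given by
\eqref{eq:W}. If $\omega\in\cO$, then Theorem~\ref{thm:rigid} and
Lemma~\ref{lem:hist} show that $W$ is uniformly convergent. If
$\omega\notin\cO$, Lemma~\ref{lem:nonconv} shows that it is not.

Suppose that $\rho(WD)\ge1$ for some $\omega$ and some sign pattern $D$. Then
$\zeta(t+1)=DW\zeta(t)$ has a non-zero bounded real solution on $t\le0$. Let
$\beta_i=K$ if $D_{ii}=1$ and $\beta_i=-K$ otherwise, where
$K>\sup\|W\zeta(t)\|$. For $c=\beta-W\beta_+$, both $\beta_+$ and
$\beta_++\zeta$ are histories, and no argument of a positive part changes sign
along them. This contradicts part (i) or part (ii) of
Theorem~\ref{thm:rigid}. Hence $\rho(WD)<1$.

To reduce $\rho(|W|)$, we replace $W$ by the matrix $W^{[k]}$, $k\ge2$, that
maps $(z_1,\dots,z_k)$ to $(Wz_k,z_1,\dots,z_{k-1})$. It satisfies
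\[
\rho(|W^{[k]}|)^k=\rho(|W|),\qquad
\rho\bigl(W^{[k]}\diag(D_1,\dots,D_k)\bigr)^k=\rho(WD_1\cdots D_k),
\]
so (ii) holds for large $k$. By the identity
$(x_++a)_+=(x+\min\{a,0\})_++a_+$, the recursion \eqref{eq:z} for $W^{[k]}$
gives
\begin{equation}\label{eq:pad}
z_k(t+k)=(Wz_k(t)+c')_++c'',
\end{equation}
where $c'$ and $c''$ depend only on the right-hand side. After translation by
$c''$, this is \eqref{eq:z} for $W$. The last block determines the others, so
$W^{[k]}$ is uniformly convergent for $\omega\in\cO$ by Lemma~\ref{lem:hist}.
For the right-hand side $(c^\circ,0,\dots,0)$ we have $c'=c^\circ$ and $c''=0$,
and $x^\circ=(c^\circ,\dots,c^\circ)$ is a solution. If $\omega\notin\cO$,
starting all blocks at a point of a sequence from Lemma~\ref{lem:nonconv} gives
(iii).

Finally, (ii) implies $\det(I-W^{[k]}D)>0$ for all sign patterns $D$. Thus
$I-W^{[k]}$ is a $P$-matrix. The map $x\mapsto x_+$ is a bijection from the
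fixed points of $T$ to the solutions of the LCP with matrix $I-W^{[k]}$ and
constant vector $-c$. An LCP with a $P$-matrix has exactly one solution
\cite[Theorem~3.3.7]{CPS}, which proves (i).
\end{proof}

By (iii), the families in Theorem~\ref{thm:main} have the same convergence
domain if uniformity is dropped from Definition~\ref{def:uc}. The next two
corollaries therefore concern plain convergence.

\begin{corollary}\label{cor:no}
Let $\theta\in\{0,1\}$. Let $\mathcal C_n$ be the set of pairs $(A,B)$ of order
$n$, with $A+B$ non-singular, for which \eqref{eq:RMNSI} converges to a solution
for every $b$ and every $x^{(0)}$. For each sufficiently large $n$, the set
$\mathcal C_n$ is not semialgebraic, and membership of rational pairs in
$\mathcal C_n$ is undecidable. Both assertions remain true within the class of
pairs that satisfy (i) and (ii) of Theorem~\ref{thm:main}, for $n$ large in
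terms of $\varepsilon_0$.
\end{corollary}

\begin{proof}
Let $\mathcal H$ be a computably enumerable, undecidable set of positive
integers, and let $\cO$ be the union of the disjoint intervals
$(\frac34\,2^{-j},\frac54\,2^{-j})$, $j\in\mathcal H$. This set has infinitely
many components, so it is not semialgebraic. Moreover, $2^{-j}\in\cO$ if and
only if $j\in\mathcal H$. Apply Theorem~\ref{thm:main}, and add zero rows and
columns to $W$ to reach any larger order.
\end{proof}

By quantifier elimination \cite{BPR}, Corollary~\ref{cor:no} rules out every
exact criterion that, for each $n$, involves finitely many spectral radii,
minors, $1$-, $2$- or $\infty$-norms, comparison matrices, auxiliary scaling
matrices or linear matrix inequalities.

\begin{corollary}\label{cor:lcp}
For every effectively open $\cO$, there is an affine family of $P$-matrices with
unit diagonal such that the projected Jacobi method for the associated LCP
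converges for all constant vectors and all initial vectors exactly when
$\omega\in\cO$. The same holds for the projected Gauss--Seidel method.
\end{corollary}

\begin{proof}
Take $I-W^{[k]}(\omega)$. Its projected Jacobi method is \eqref{eq:z} for
$W^{[k]}$. The diagonal blocks of $W^{[k]}$ vanish, so one projected
Gauss--Seidel sweep applies the map in \eqref{eq:pad} to the last block, and the
old last block determines all the others.
\end{proof}

We finally turn to local convergence at a solution with zero components. Here
the relaxation parameter can be any positive rational number.

\begin{theorem}\label{thm:local}
Let $\theta>0$ be rational and let $\cO\subseteq[0,1]^d$ be effectively open.
There are GAVEs with $A+B=I$, whose data are rational affine functions of
$\omega$, with the following properties. They are uniquely solvable, they share
a solution $\hat x$ with zero components, and they satisfy \eqref{eq:local} for
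every sign pattern. If $\omega\in\cO$, RMNSI converges $R$-linearly to $\hat x$
from all nearby initial vectors. If $\omega\notin\cO$, every neighbourhood of
$\hat x$ contains an entire non-convergent RMNSI sequence.
\end{theorem}

\begin{proof}
Take $W=W(\omega)$ and $x^\circ$ from Theorem~\ref{thm:main}, and put
\[
a=\frac{\theta-1}{\theta},\qquad
\widehat W=\begin{pmatrix}0&W/\theta\\ I&aI\end{pmatrix},\qquad
\hat x=\begin{pmatrix}x^\circ\\ \one\end{pmatrix},\qquad
\hat c=\hat x-\widehat W\hat x .
\]
Let $\lambda\notin\{0,a\}$ be an eigenvalue of $\widehat W\diag(D_1,D_2)$, with
eigenvector $(x_1,x_2)$. Then $\theta\lambda x_1=WD_2x_2$,
$(\lambda-a)D_2x_2=D_2D_1x_1$ and $x_1\ne0$. So
$\lambda(1-\theta+\theta\lambda)=\theta\lambda(\lambda-a)$ is an eigenvalue of
$WD_2D_1$, and \eqref{eq:local} follows from Theorem~\ref{thm:main}(ii). In
particular, no real eigenvalue is at least $1$. Hence $I-\widehat W$ is a
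$P$-matrix, which gives unique solvability.

Let $(\zeta_1,\zeta_2)$ be the error of an iterate. Put $\phi=\phi_{x^\circ}$
and $\zeta_3=(1-\theta)\zeta_1+W\zeta_2$. Suppose that $\|\zeta_2\|_\infty\le1$
and $\theta\|\zeta_1\|_\infty\le1$. Then the intermediate point in
\eqref{eq:RMNSI} has error $(\zeta_3,\theta\phi(\zeta_1))$, and one step gives
\[
\zeta_1^{\rm new}=W\phi(\zeta_1),\qquad
\zeta_2^{\rm new}=\phi(\zeta_3)+(\theta-1)\phi(\zeta_1),\qquad
\zeta_3^{\rm new}=W\phi(\zeta_3).
\]
Thus $\zeta_1$ and $\zeta_3$ both follow the error recursion of the
maximum-based iteration for $W$ at $x^\circ$. If $\omega\in\cO$, small errors
stay small and decay geometrically. If $\omega\notin\cO$, let $\zeta^{(k)}$ be
the error of an arbitrarily small non-convergent sequence from
Theorem~\ref{thm:main}(iii) with $\theta=0$. Start with $\zeta_1=\zeta^{(1)}$
and $\zeta_2=\theta\phi(\zeta^{(0)})$. After $k$ steps,
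$\zeta_1=\zeta_3=\zeta^{(k+1)}$ and $\zeta_2=\theta\phi(\zeta^{(k)})$. This
sequence stays small and does not converge.
\end{proof}

\section{Examples}\label{sec5}

The matrices constructed above are very large, and $\lambda$ and $\varepsilon$
come from compactness arguments. We therefore give exact examples in place of
numerical experiments. In all of them $\theta\in\{0,1\}$, and the GAVEs satisfy
(i) and (ii) of Theorem~\ref{thm:main}.

\begin{example}
The complement of the middle-thirds Cantor set is effectively open. Hence there
is a line segment of matrices on which the iteration fails for some right-hand
side exactly when $\omega$ belongs to the Cantor set.
\end{example}

\begin{example}
The set $[0,1]\setminus\{\pi/4\}$ is effectively open. Hence a segment with
rational end points can contain exactly one matrix that is not uniformly
convergent, at a transcendental value of the parameter.
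\end{example}

\begin{example}
We use a classical covering of the computable numbers \cite{KL}. Run the $j$th
program, $j\ge1$, with requested accuracy $2^{-j}/400$. If it returns a rational
number, list the open interval of radius $2^{-j}/200$ about that number. The
resulting set $\cO$ contains every computable number in $[0,1]$ and has measure
at most $1/100$. The corresponding family is uniformly convergent for every
computable parameter, and in particular for every rational or algebraic one.
Nevertheless, for one fixed right-hand side, it has non-convergent iterates on a
set of parameters of measure at least $99/100$.
\end{example}

\section{Conclusions and future directions}\label{sec6}

The results support three conclusions.
\begin{enumerate}
\item For $\theta\in\{0,1\}$, effective openness is the only restriction on the
convergence domain of an affine family. The conditions in
Lemma~\ref{lem:hist}(iii), for $k=1,2,\ldots$, together detect every uniformly
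convergent matrix. In large dimension, no single semialgebraic condition can
replace them.

\item For $\theta\in\{0,1\}$, the condition $\rho(|W|)<1$ of \cite{SKD} lies at
the edge of this behaviour. Every effectively open set already occurs under
$\rho(|W|)<1+\varepsilon_0$, even when the local test holds at all sign
patterns.

\item For every rational $\theta\ge0$, the local tests at all sign patterns do
not determine local convergence at a solution with zero components.
\end{enumerate}

The statement about all right-hand sides has been proved only for
$\theta\in\{0,1\}$, and its extension to other values of $\theta$ remains open.
The construction uses nonsymmetric matrices with entries of both signs, so it
leaves room for exact criteria on structured classes. It would also be useful
to know the smallest dimension in which no semialgebraic criterion exists.

\end{document}
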